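# Binary Pixel Designs Reproduce the Exterior Fields of Strictly Fractional Helmholtz Scatterers Beyond All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rounding step in the integer programming approach to electromagnetic cloaking. The model is the Helmholtz equation in two or three dimensions, with two lossless materials and an arbitrary fixed wave number. Consider a measurable relaxed design that stays a fixed distance away from both material values. We prove that, for every $N$, some binary design on a grid of size $h$ reproduces its scattered fields with error $O(h^N)$ at any fixed positive distance from the design region, simultaneously for all incident waves. For finitely many incident waves, the error can be reduced to $\exp(-h^{-\gamma})$ with some $\gamma>0$. The number of binary variables is then polynomial in the number of correct digits. In general no exponent above the space dimension is possible, and inside the design region the error is at least of order $h^2$. The construction includes an exhaustive search and does not yield a polynomial-time algorithm.

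## 1 Introduction

In the cloaking problem, material is placed in a design region $D_c$ so that an incident wave is suppressed in an observation region $D_o$. Haslinger and Mäkinen [12] treat this task by topology optimization. Leyffer, Manns, and Winckler [14] treat it as a mixed-integer PDE-constrained problem. They compute a relaxed design $w$ with values in $[0,1]$, apply sum-up rounding (SUR) [16, 18] on a grid of size $h$, and prove that the scattered fields converge. They observe an error of order $h^2$, and they identify the chattering of the rounded designs as an obstacle to manufacturing.

The rates proved for such schemes are fixed powers of $h$ [13]. With such a rate, each further digit of accuracy multiplies the required number of cells by a constant. Filtering [14] and switching-cost-aware rounding [5] reduce chattering but come with no better rate. This leaves open how accurately *any* binary design on a given grid can imitate a relaxed one.

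The observed order $h^2$ is indeed a barrier inside the design region. A cloak, however, is judged outside that region, and there the answer is very different. We fix the wave number and measure the scattered field at a positive distance from $D_c$.

* If $\delta\le w\le1-\delta$ on $D_c$ with $\delta>0$, then for every $N$ one binary design has error $O(h^N)$ for all incident waves, uniformly in $w$ (Theorem 4.5).
* For finitely many incident waves, some binary design has error at most $\exp(-h^{-\gamma})$, where $\gamma>0$ may depend on $w$ and the waves. Here $\delta\le w\le1-\delta$ is needed only on a connected Lipschitz subdomain containing a layer along all of $\partial D_c$ (Theorem 4.6).

No smoothness of $w$, smallness of the contrast or wave number, or surjectivity of the linearized state equation is assumed. In the second setting, accuracy $\varepsilon$ is reached with features of size $(\log(1/\varepsilon))^{-1/\gamma}$.

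The closest results known to us concern one-bit quantization of bandlimited signals. There, Daubechies and DeVore [8] obtained all algebraic orders and Güntürk [11] obtained exponential accuracy; see also [9]. Those results concern a linear map with a smooth kernel. Here the pixels scatter off one another, and the fields against which the rounding error is tested are rough and depend on the pattern itself.

Our proof has two main ingredients. The first is a *switch*: a pair of pixel patterns whose exchange acts like a point scatterer of prescribed, possibly exponentially small, strength. Its construction starts from the counting argument that Mandache [15] used to prove instability of an inverse problem. Counting yields some pair of nearly indistinguishable media, and Wu and Yang [19] construct special pairs that one plane wave cannot distinguish at all. Neither result approximates a prescribed medium.

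The second ingredient is a nearly invisible inclusion that makes the linearized problem well conditioned. It rests on second-order theory from geometric control [1]. Related invisible structures appear in [3, 6], and oscillating second-order variations are used in [17].

### 1.1 Structure of the Paper

Section 2 collects facts about the state equation, and Section 3 states the design problems. Section 4 contains the construction and the main theorems. Section 5 gives lower bounds, and Section 6 concludes.

### 1.2 Notation

We write $B(x,r)$ for a ball, $B_r=B(0,r)$, and $X^{[r]}=\{x:B(x,r)\subset X\}$. A *$V$-solution* is a weak solution of $\Delta f+Vf=0$. Functions are real unless they are physical fields or their sources. The fundamental solution of $-\Delta$ is $G_0$, and $|\cdot|$ also denotes a fixed norm on a finite-dimensional space. Constants $c,C>0$ are independent of $h$, and $h$ is always sufficiently small.

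## 2 State Equation

**Assumption 2.1.** *Let $d\in\{2,3\}$, let $k,q>0$ be constants, and put $\kappa=k^2q$. Let $D$ and $D_c$ be bounded connected Lipschitz domains. Fix any $r_0\in(0,1]$ such that $O:=D_c+B_{r_0}$ has its closure in $D$.*

### 2.1 Solution Theory

Let $\mathfrak D$ be the set of measurable functions $w$ with $0\le w\le1$ that vanish outside $D_c$, and let $V_w=k^2+\kappa w$. For $f\in L^2(D)$, let $\mathcal G_wf$ solve
$$-\Delta u-V_wu=f. \tag{2.1}$$
We pose (2.1) either in $\mathbb R^d$ with the Sommerfeld radiation condition or in $D$ with the Robin condition $\partial_nu-iku=0$. All results cover both cases unless stated otherwise.

An incident wave $u_0$ is a $k^2$-solution in $\mathbb R^d$. The scattered and total fields are $S(w)=\mathcal G_w(\kappa wu_0)$ and $u_w=u_0+S(w)$. Thus
$$S(v)-S(w)=\mathcal G_w\big(\kappa(v-w)u_v\big)=\mathcal G_v\big(\kappa(v-w)u_w\big). \tag{2.2}$$

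**Proposition 2.2.** *The operators $\mathcal G_w$, $w\in\mathfrak D$, are uniformly bounded on $L^2(D)$ and symmetric for the bilinear pairing. The map $w\mapsto u_w\in L^2(D)$ is weak\* continuous.*

*Proof.* Solvability is the standard consequence of unique continuation and the Fredholm alternative; see [7, Chap. 8]. Symmetry is Green's identity. If the norms were unbounded, weak\* compactness of $\mathfrak D$ and Rellich's theorem would produce a nonzero solution of a homogeneous problem. The same compactness argument gives continuity. □

Write $\mathcal G_w=G_w+iG_w'$ with real symmetric operators. Then
$$(-\Delta-V_w)G_wf=f,\qquad(-\Delta-V_w)G'_wf=0.$$
On a neighborhood of $\overline O$, interior estimates give uniform bounds $L^2\to H^2\subset C^{1/2}$ and $L^\infty\to C^1$ for both operators.

### 2.2 Perturbing the Design

Let $G$ be a symmetric operator and $e$ a bounded multiplier such that $1-Ge$ is invertible. Put
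$$f^e=(1-Ge)^{-1}f,\qquad T_e[f,p]=\int ef^ep .$$
Insert $p=p^e-Gep^e$ into $T_{e'}[f,p]$, insert $f=f^{e'}-Ge'f^{e'}$ into $T_e[p,f]$, and subtract. For $e'=e$ this shows that $T_e$ is symmetric, and in general it gives
$$T_{e'}[f,p]-T_e[f,p]=\int(e'-e)f^{e'}p^e. \tag{2.3}$$
For vector-valued functions we sum over the components. If $G=G_w$ and $e=\kappa(v-w)$, we write $f^v$ and $T_v$. If $f$ is a $V_w$-solution, then $f^v$ is a $V_v$-solution.

Let $|\cdot|_*$ be the norm dual to that of $C^{1/2}(\mathbb R^d)$.

**Lemma 2.3.** *There is $c_*>0$ with the following property. Let $X\subset D_c$ and $0<\rho\le r_0$, and let $\|\cdot\|$ be the supremum norm on $X+B_\rho$. Let $v,v'\in\mathfrak D$ agree with $w$ outside $X$, with $|v-w|_*,|v'-w|_*\le c_*$. Then $\|f^v\|\le C\|f\|$ for bounded $f$, and for $V_w$-solutions,*
$$\|f^{v'}-f^v\|\le C\min\big\{\|v'-v\|_{L^2},\ \rho^{-1}|v'-v|_*^{2/5}\big\}\|f\|.$$

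*Proof.* For $|e|\le\kappa$ supported in $X$, duality gives $\|G_w(ef)\|_{L^2}\le C|e|_*\|f\|_{C^{1/2}(X)}$. Interpolation with the $C^1$ bound yields
$$\sup_O|G_w(ef)|\le C|e|_*^{2/5}\|f\|_{C^{1/2}(X)}.$$
For $e=\kappa(v-w)$, the operator $(G_we)^2$ therefore has small norm on $L^\infty$. This proves the first claim. The second follows from
$$f^{v'}-f^v=(1-G_we')^{-1}G_w\big((e'-e)f^v\big),\qquad e'=\kappa(v'-w),$$
because $f^v$ has Lipschitz constant at most $C\|f\|/\rho$ on $X$. □

### 2.3 Unique Continuation

Let $f$ be a $V$-solution, in any dimension, and let $M(r)=\sup_{B(x,r)}|f|$. We use two classical estimates [2, 10]. They hold for radii at most one, with constants depending on the dimension and a bound for $|V|$.

* *Three balls.* For $\lambda\in(0,1)$ there are $C$ and $\theta\in(0,1)$ with $M(2r)\le CM(\lambda r)^\theta M(3r)^{1-\theta}$.
* *Doubling.* If $M(4r)\le AM(r)$, then $M(2r')\le C(A)M(r')$ for all $r'\le r$.

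Consequently, for every $p$ there is $p'$ such that, whenever $r'\le r\le\varrho/4$,
$$M(\varrho)\le1\ \text{ and }\ M(r)\ge(r/\varrho)^p\quad\Longrightarrow\quad M(r')\ge(r'/\varrho)^{p'}. \tag{2.4}$$
Indeed, the doubling hypothesis holds with $A=16^p$ at one of the radii $4^{-i}\varrho\ge r$.

We call an open set $X$ *thick below scale $r_1$* if $X\cap B(x,r)$ contains a ball of radius $c_0r$ for all $x\in\overline X$ and $r\le r_1$. Lipschitz domains are thick.

**Lemma 2.4.** *Let $X$ be thick below scale $r_1\le1$, and let $f$ be a $V$-solution in $X+B_{r_1}$. For $n\ge2$ and $0<\rho\le r_1n^{-\beta}$,*
$$\sup_{X+B_\rho}|f|\le C\sup_{X^{[c\rho]}}|f|+Ce^{-n}\sup_{X+B_{r_1}}|f|.$$
*The constants $\beta,c,C$ depend only on $c_0$, the dimension, and the bound for $V$.*

*Proof.* Take $c=c_0/2$ and normalize $f$ so that the two terms on the right, without $C$, sum to one. Fix $x\in\overline X$ and $\rho\le r\le r_1/4$. The three-ball inequality around the ball contained in $X\cap B(x,r)$ gives $M(r)\le CM(4r)^{1-\theta}$. Since $M(r_1)\le e^n$, iterating $C\log n$ times gives $M(\rho)\le C$. □

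## 3 Optimal Design of Cloaks

A *pixel* is a cube of the grid $h\mathbb Z^d$. Let $\mathfrak D_h$ consist of the indicator functions of unions of pixels contained in $D_c$. For $D_o\subset D\setminus O$, put $J(w)=\frac12\|u_w\|^2_{L^2(D_o)}$. The integer problem on the grid is
$$\min\{J(b):b\in\mathfrak D_h\}. \tag{P$_h$}$$
For $0<\delta<1/2$, the relaxation with tightened bounds is
$$\min\{J(w):w\in\mathfrak D,\ \delta\le w\le1-\delta\text{ on }D_c\}. \tag{R$_\delta$}$$
It has a minimizer by Proposition 2.2.

**Definition 3.1.** *A design $w\in\mathfrak D$ has* margin $\delta$ on $\Omega$ *if $\delta\le w\le1-\delta$ a.e. on $\Omega$. A connected Lipschitz domain $\Omega\subset D_c$ is* enclosing *if $D_c\setminus\Omega$ is compact. In particular, $D_c$ itself is enclosing.*

## 4 Rounding the Relaxed Design

### 4.1 Rounding Procedure

The construction has four steps.

1. Add nearly invisible fractional inclusions that make the linearization well conditioned.
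2. Install switches with geometrically decreasing strengths. Cancel the effect of their presence by adjusting the fractional part of the design.
3. Apply SUR outside the switches.
4. Flip switches, one strength at a time, halving the residual in each round.

We build the switches first, then analyze Steps 2–4, and finally justify Step 1. Throughout,
$$R=h^{1/1800},\qquad\sigma=h^{\gamma_0},\qquad n=\lceil1/\sigma\rceil .$$
The exponent $\gamma_0>0$ is fixed by the next proposition. We require it to be so small that $R\le\sigma^9$.

### 4.2 Switches

For a set $E$, an *$E$-solution* is a $(k^2+\kappa\chi_E)$-solution. A *free solution* is a $k^2$-solution.

**Proposition 4.1.** *There is $\gamma_0>0$, depending only on $d,k,q$, such that for every $\eta\in[e^{-2n},h^{1/6}]$ there are unions of pixels $E,E'\subset B_{R/2}$ with*
$$\Big|\kappa\int(\chi_{E'}-\chi_E)fp-\eta f(0)p(0)\Big|\le CR\eta \tag{4.1}$$
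*for all $E$-solutions $f$ and $E'$-solutions $p$ in $B_R$ that are bounded by one.*

*Proof.* Choose $t\in h\mathbb N\cap[R^4,2R^4]$ and put
$$r=t/4,\qquad\ell=R^{30},\qquad\mu_*=\eta/(t^2R).$$
Then $e^{-2n}\le\mu_*\le\ell^9$. Any fixed power of $n$ is at most $R^{-1/2}$ if $\gamma_0$ is small enough.

Let $g$ be the real part of the outgoing fundamental solution of $-\Delta-k^2$. We also write $g$ for convolution with it, and put $g_x=g(x-\cdot)$. On a set of small diameter $\varrho$, this operator has norm $O(\varrho^2|\log\varrho|)$ in $L^2$ and in $L^\infty$. Thus Section 2.2 applies with $G=g$.

*Step 1: Two patterns that look alike from a distance.* Let $Q=[0,n^3a]^d$, where $a\in h\mathbb N$ and $n^3a$ is comparable to a small fixed multiple of $\ell$. Divide $Q$ into $n^{3d}$ blocks of side $a$.

By analyticity, a free solution bounded by one in $B_\ell$ differs on $Q$ from its Taylor polynomial of degree $5n$ by at most $Ce^{-5n}$. With the monomials normalized in $L^\infty(Q)$, the moduli of the coefficients have a bounded sum.

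For every union $Z$ of blocks, record the values of $T_{\kappa\chi_Z}$ on pairs of these monomials to precision $e^{-5n}$. There are at most $\exp(Cn^{2d+1})<2^{n^{3d}}$ records. Hence there are $Z_0\ne Z_1$ for which $\mathcal T=T_{e_1}-T_{e_0}$, with $e_i=\kappa\chi_{Z_i}$, satisfies
$$|\mathcal T[f,p]|\le e^{-4n}\sup_{B_\ell}|f|\,\sup_{B_\ell}|p|\qquad\text{for free solutions }f,p. \tag{4.2}$$

Let $Z=Z_0\triangle Z_1$, and let $\mathcal F$ be the set of free solutions in $B_r$ bounded by one. Define
$$\Gamma(x,y)=\mathcal T[g_x,g_y],\qquad\Gamma_f(x)=\mathcal T[g_x,f]\quad(f\in\mathcal F).$$
These functions are uniformly bounded and equicontinuous. Since $\mathcal T[g_x,f]=f^{e_1}(x)-f^{e_0}(x)$, they are $Z_0$-solutions off $\overline Z$ in each variable.

*Step 2: A distance at which the difference has size $\mu_*$.* Let $z_*=\max_{\overline Z}x_1$, and take a block $Z_*\subset Z$ with a face in $\{x_1=z_*\}$. Let $x_*$ lie at distance $3\vartheta a$ in front of the center of this face. Let $\psi$ be a standard radial bump of mass one in $B(x_*,\vartheta a)$, and put $j=\partial_1^2\psi$.

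On $Z$ we have $G_0*j=\partial_1^2G_0(\cdot-x_*)$. Its square has integral at least $c(\vartheta a)^{-d}$ over $Z_*$ and at most $Ca^{-d}$ over $Z\setminus Z_*$. Fix $\vartheta$ so small that the first bound is at least twice the second.

On $Q$ we have $(gj)^{e_i}=G_0*j+O(\ell a^{-d})$, because $|\nabla^2(g-G_0)(x)|\le C/|x|$. Thus (2.3) gives
$$|\mathcal T[gj,gj]|\ge ca^{-d}-C\ell^{d+1}a^{-2d}\ge c'a^{-d}.$$
Since $\|j\|_{L^1}\le Ca^{-2}$, we have $|\Gamma|\ge ca^2$ somewhere on $\operatorname{supp}j\times\operatorname{supp}j$.

For $z_*+\vartheta a\le\tau\le2\ell$, define
$$W_\tau=(-4\ell,4\ell)^d\setminus\big([-2\ell,\tau]\times[-2\ell,2\ell]^{d-1}\big),$$
$$\mu_1=\ell^d\sup_{f\in\mathcal F}\sup_{W_\tau}|\Gamma_f|,\qquad\mu_2=\ell^{2d}\sup_{W_\tau\times W_\tau}|\Gamma|.$$
The sum $\mu_1+\mu_2$ is continuous in $\tau$. At the left endpoint it is at least $c\ell^{2d}a^2>\ell^9$. At the right endpoint it is at most $Ce^{-4n}$, by (4.2). We fix $\tau$ with $\mu_1+\mu_2=\mu_*$.

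*Step 3: Making this difference radiate.* For a union of pixels $A\subset W_\tau$, put $\xi_A=\kappa\chi_A(1-2\chi_{Z_0})$ and
$$\mathcal D_Af=\int\xi_A\Gamma_f+\tfrac12f(0)\iint\xi_A(x)\Gamma(x,y)\xi_A(y)\,dx\,dy.$$
Choose $A$ to maximize $\|\mathcal D_A\|=\sup_{\mathcal F}|\mathcal D_Af|$, and write $\mathcal D=\mathcal D_A$ and $\xi=\xi_A$. We claim that
$$cR^{1/2}\mu_*\le\|\mathcal D\|\le C\mu_*. \tag{4.3}$$

The upper bound is immediate. For the lower bound, apply Lemma 2.4 on $W_\tau$ and on $W_\tau\times W_\tau$, with $r_1=\vartheta a/2$ and $4n$ in place of $n$. Together with the gradient estimate, it shows the following for each of $\Gamma_f$ and $\Gamma$. Either its supremum is $O(e^{-4n})$, or it keeps one sign and a fixed fraction of its supremum on a ball of radius $\ell n^{-C}$ inside the set.

In these balls choose pixel-aligned cubes $A_0,A_1,A_2$, on each of which $\chi_{Z_0}$ is constant, with $A_1\cap A_2=\emptyset$. For $\varpi=n^{-C}$ and some $f\in\mathcal F$, we obtain
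$$\Big|\int\xi_{A_0}\Gamma_f\Big|\ge\varpi\mu_1-e^{-4n},\qquad\Big|\iint\xi_{A_1}\Gamma\xi_{A_2}\Big|\ge\varpi\mu_2-e^{-4n}.$$
The first inequality gives $\|\mathcal D\|\ge\varpi\mu_1-C\mu_2-e^{-4n}$. Applying $\mathcal D_{A_1\cup A_2}-\mathcal D_{A_1}-\mathcal D_{A_2}$ to $\cos kx_1$ gives $3\|\mathcal D\|\ge\varpi\mu_2-e^{-4n}$. Hence $\|\mathcal D\|\ge c\varpi^2\mu_*$, which proves (4.3) for small $\gamma_0$.

Next we show that $\mathcal D$ has essentially order two. Let $\chi$ be a cutoff supported in $(-4\ell,4\ell)^d$ that equals one near $[-2\ell,2\ell]^d$. A free solution satisfies $f=gj_f$ on $Q$, where $j_f=(-\Delta-k^2)(\chi f)$ is supported in $W_\tau$. Therefore $\Gamma_f=\int\Gamma(\cdot,y)j_f(y)\,dy$, and
$$|\mathcal Df|\le C\ell^{-2}\mu_*\sup_{B_{10\ell}}|f|.$$
Removing the spherical waves of orders $0,1,2$ from $f\in\mathcal F$ leaves a free solution of size $O(|x|^3/r^3)$. The removed coefficients are multiples of $H(\partial)f(0)$, with $H$ harmonic of degree at most two. Since $\ell r^{-3}\le\ell^{1/2}$, we obtain
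$$\mathcal Df=\Pi(r\partial)f(0)+O(\ell^{1/2}\mu_*),\qquad cR^{1/2}\mu_*\le|\Pi|\le C\mu_*,$$
for a harmonic polynomial $\Pi$ of degree at most two.

Put $E_i=Z_i\triangle A$. Since $A\cap Z=\emptyset$, we have $\kappa\chi_{E_i}=e_i+\xi$. Let $f$ be an $E_0$-solution and $p$ an $E_1$-solution in $B_r$, both bounded by one. Their *incoming parts*
$$\tilde f=f-\kappa g(\chi_{E_0}f),\qquad\tilde p=p-\kappa g(\chi_{E_1}p)$$
are free solutions. By (2.3),
$$\kappa\int(\chi_{E_1}-\chi_{E_0})fp=\mathcal T\big[\tilde f+g(\xi f),\ \tilde p+g(\xi p)\big].$$
Expand the right side and use (4.2). On $A$, we have $f=\tilde f(0)+O(\ell/r)$, and likewise for $p$. This gives
$$\kappa\int(\chi_{E_1}-\chi_{E_0})fp=\mathcal B_0[\tilde f,\tilde p]+O(\ell^{1/2}\mu_*), \tag{4.4}$$
where $\mathcal B_z[f,p]=f(z)\,\Pi(r\partial)p(z)+p(z)\,\Pi(r\partial)f(z)$.

*Step 4: Conversion to a point scatterer.* Let $z_i=(it,0,\dots,0)$ for $0\le i\le15$. Define the Prouhet–Thue–Morse signs by
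$$\sum_i\epsilon_ix^i=(1-x)(1-x^2)(1-x^4)(1-x^8).$$
At each $z_i$, put $E_0$ into $E$ and $E_1$ into $E'$ if $\epsilon_i=1$, and do the reverse otherwise. Add to both sets a union of pixels $Y\subset B(-z_1,t/2)$, to be chosen below.

Let $f,p$ be as in (4.1). Now let $\tilde f,\tilde p$ be their incoming parts for the whole patterns $E,E'$. Put $v=\kappa g\chi_Y=O(t^2|\log t|)$. On $B(z_i,r)$, the incoming part of $f$ for the $i$th copy alone is
$$\tilde f+f(0)v+O(t^2R^2).$$
Indeed, $f=f(0)+O(t/R)$ on $Y$, and the other copies contribute $O(\ell)$. The same holds for $p$.

Insert these expansions into (4.4) and sum over the copies. The form $\mathcal B_{z_i}$ has norm $O(\mu_*)$ on free solutions in $B(z_i,r)$. The signs annihilate cubic polynomials, so
$$\sum_i\epsilon_i\mathcal B_{z_i}[\tilde f,\tilde p]=O(\mu_*t^4/R^4).$$
In the terms linear in $v$, we may replace $\tilde f,\tilde p$ by the constants $f(0),p(0)$. All errors, including the term quadratic in $v$, are $O(\mu_*t^2R^2)=O(R\eta)$. Thus
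$$\kappa\int(\chi_{E'}-\chi_E)fp=f(0)p(0)\int_Y\Theta+O(R\eta),$$
where
$$\Theta(x)=2\kappa\sum_i\epsilon_i\big[\widetilde\Pi(r\partial)g\big](z_i-x),\qquad\widetilde\Pi=\Pi+\Pi(0).$$

As $t\to0$, the function $t^{d-2}g(t\,\cdot)$ converges smoothly to $G_0$ away from the origin, up to an additive constant. That constant cancels because $\sum\epsilon_i=0$. For every nonzero harmonic $\widetilde\Pi$, the limiting sum is analytic off the points $z_i/t$ and singular at them. It therefore vanishes on no open set.

By compactness in $\Pi/|\Pi|$, we conclude that $|\Theta|\ge ct^{2-d}|\Pi|$ on a ball of radius $ct$ in $B(-z_1,t/2)$. Exchanging $E$ and $E'$ if necessary, we may take $\Theta$ positive there. Its integral over that ball is at least $cR^{-1/2}\eta$, and each pixel contributes at most $R\eta$. Adding pixels one at a time yields $Y$ with $|\int_Y\Theta-\eta|\le R\eta$. □

### 4.3 Correcting Sum-Up Rounding

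Fix $w\in\mathfrak D$ and use $G=G_w$. Let $X$ be the intersection of $D_c$ with a union of pixels, and let $\sigma\le\rho\le r_0$. Write $\|\cdot\|$ for the supremum norm on $X+B_\rho$.

Let $U$ be an $\mathbb R^m$-valued $V_w$-solution on that set, with $m$ fixed and $\|U\|\le C$. Let $\mathcal P$ be a linear space of bounded $\mathbb R^m$-valued $V_w$-solutions there, and let $\omega$ be a seminorm on $\mathcal P$.

**Proposition 4.2.** *Let $\Omega_1$ be a union of balls of radius $s\ge\sigma$ whose doubles lie in $X$, with $|\Omega_1|$ below a small fixed constant. Let $w_1\in\mathfrak D$ equal $w$ outside $\Omega_1$ and have margin $\delta/2$ on $\Omega_1$. Put $\varphi_P=U^{w_1}\cdot P^{w_1}$, and suppose that for all $P\in\mathcal P$,*
$$|T_{w_1}[U,P]|\le\sigma^3\|P\|,\qquad\|P\|\le\sigma^{-1}\|\varphi_P\|_{L^1(\Omega_1)}+\omega(P). \tag{4.5}$$
*Then there is $b\in\mathfrak D$ that equals $w$ outside $X$, is the indicator of a union of pixels on $X$, and satisfies $|b-w|_*\le c_*$ and*
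$$|T_b[U,P]|\le e^{-1/\sigma}\|P\|+\omega(P)\qquad(P\in\mathcal P).$$

*Proof.* All designs below stay within the range of Lemma 2.3.

*Installing the switches.* Consider the levels $\tau_j=2^{-j}h^{1/5}$, $j\ge0$, that are at least $e^{-n}$. There are at most $2n$ of them. Cover $\Omega_1$ by disjoint congruent pixel-aligned cubes $K_i\subset X$ of side comparable to $\sigma^3$. Put
$$L=\lceil\sigma^{-3}\rceil,\qquad\eta_j=\frac{2\tau_j|K_i|}{\sigma L}\in[e^{-2n},h^{1/6}].$$
For each $i$ and $j$, install $2L$ switches of strength $\eta_j$ in $K_i$, half in state $E$ and half in state $E'$. Each switch receives its own pixel-aligned cube of side at most $3R$ that contains its ball of radius $R$. On that cube the design is replaced by the indicator of the pattern.

These cubes fit because $\sigma^{-4}R^d\ll\sigma^{3d}$. Their total volume is at most $C\sigma^{-3d-4}R^d\le\sigma^4$. Remove them from $\Omega_1$ to obtain $\Omega_2$. By (4.5),
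$$\|P\|\le2\sigma^{-1}\|\varphi_P\|_{L^1(\Omega_2)}+2\omega(P).$$

Say that $v$ has *residual $(\tau,\tau')$* if $|T_v[U,P]|\le\tau\|P\|+\tau'\omega(P)$ on $\mathcal P$. In that case, apply the Hahn–Banach theorem to the subspace $\{(\varphi_P,P)\}$ of $L^1(\Omega_2)\times\mathcal P$. It yields $\zeta\in L^\infty(\Omega_2)$ with
$$|\zeta|\le2\tau/\sigma,\qquad\Big|T_v[U,P]+\int\zeta\varphi_P\Big|\le(\tau'+2\tau)\,\omega(P). \tag{4.6}$$

*Continuous correction.* After the installation, the residual is $(2\sigma^3,0)$. Repeatedly replace $v$ by $v'=v+\zeta/\kappa$. While the iterates stay within $C\sigma^2$ of $w_1$ in $L^2$, Lemma 2.3 gives
$$|U^{v'}\cdot P^v-\varphi_P|\le C\sigma^2\|P\|. \tag{4.7}$$
By (2.3) and (4.6), the new residual is $(C\sigma\tau,\tau'+2\tau)$. In particular, $\tau$ is at least halved. The corrections therefore sum to $O(\sigma^2)$ in $L^\infty$. This justifies (4.7) inductively and keeps the iterates in $\mathfrak D$. Their limit $w_2$ has residual $(0,8\sigma^3)$.

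*Sum-up rounding.* Group the pixels into cubes of side about $\sqrt h$. In each group, apply SUR to those pixels of $X$ that lie outside the switch cubes. This preserves the integral over each group up to $h^d$. Set the design to zero on the incomplete pixels of $X$, whose total volume is $O(h)$. The result $b_0$ satisfies $|b_0-w_2|_*\le Ch^{1/4}$.

The function $U^{b_0}\cdot P^{w_2}$ has Lipschitz norm at most $C\|P\|/\sigma$ on $X$. By (2.3), $b_0$ has residual $(\tau_0,8\sigma^3)$. By Lemma 2.3, (4.7) holds for all designs obtained from $b_0$ by flipping switches.

*Discrete correction.* Given a residual $(\tau_j,\tau')$, take $\zeta$ from (4.6). Since $|\int_{K_i}\zeta|\le L\eta_j$, we can flip at most $L$ switches of level $j$ in $K_i$ so that their signed strengths sum to within $\eta_j$ of $\int_{K_i}\zeta$.

Apply (2.3), (4.1), and (4.7) to one flip at a time. The function $\varphi_P$ varies by at most $C\sigma^2\|P\|$ on $K_i$. Hence the total change of $T[U,P]$ differs from $\int\zeta\varphi_P$ by at most
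$$C\sum_i\eta_j(1+L\sigma^2)\|P\|\le C\sigma\tau_j\|P\|.$$
The new residual is therefore $(\tau_{j+1},\tau'+2\tau_j)$. After the last level it is $(e^{-n},1)$. □

### 4.4 Nearly Invisible Inclusions

We now show how to achieve (4.5). Let $\mathcal H$ be the space of harmonic polynomials of degree at most $M$. In this subsection $|V|\le k^2+\kappa$, and all constants and thresholds are uniform in $V$. We first record a uniform form of Bers' expansion [4].

**Lemma 4.3.** *Fix $M$ and $L$. For small $s$, there is a linear map $H\mapsto f_H$ from $\mathcal H$ to $V$-solutions in $B_{\sqrt s}$ such that*
$$\sup_{B_L}|f_H(s\,\cdot)-H|\le Cs|H|,\qquad\sup_{B_{\sqrt s}}|f_H|\le Cs^{-M/2}|H|.$$
*Every $V$-solution $f$ in $B_{\sqrt s}$ with $|f|\le1$ satisfies $|f-f_H|\le Cs^{(M+1)/2}$ on $B_{Ls}$ for some $|H|\le C$.*

*Proof.* Rescale $B_{\sqrt s}$ to the unit ball, so that $|V|\le Cs$. Suppose that $|\phi(x)|\le|x|^j$. Integrate $\phi(y)$ against $G_0(x-y)$ minus its Taylor polynomial in $x$ of degree $j+1$. The result $\mathcal N_j\phi$ satisfies
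$$-\Delta\mathcal N_j\phi=\phi,\qquad|\mathcal N_j\phi|\le C|x|^{j+3/2}.$$

For $H$ homogeneous of degree $j$, solve $F_H=H+\mathcal N_j(VF_H)$ by contraction in the norm $\sup|F|/|x|^j$. Then $F_H=H+O(s|H||x|^{j+3/2})$. In the original coordinates, put $f_H(x)=s^{-j/2}F_H(x/\sqrt s)$.

If a solution $f$ is $O(|x|^j)$, then $f-\mathcal N_j(Vf)$ is harmonic and $O(|x|^j)$. With $H$ its part of degree $j$, we get $f-F_H=O(|x|^{j+1})$. Induction over $j=0,\dots,M$ proves the last claim. □

We also use the following result from [1, Chap. 20]. *Let $Q:\mathbb R^p\to\mathbb R^l$ be quadratic, and suppose that $\lambda\cdot Q$ has negative index at least $l$ for every $\lambda\ne0$. Then $Q$ has a regular zero, that is, a zero at which its derivative is surjective.*

**Proposition 4.4.** *Fix $N,m\in\mathbb N$ and $\delta>0$. For small $s$, there is $e$ supported in $B_s$, with $|e|\le\kappa\delta/2$, such that the following hold for solutions in $B_{\sqrt s}$ bounded by one.*

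1. *If $f$ is a $(V+e)$-solution and $p$ is a $V$-solution, then $|\int efp|\le s^N$.*
2. *If $U,P$ are $\mathbb R^m$-valued $(V+e)$-solutions, then*
$$\sup_{x,y\in B_s}|U(x)\cdot P(y)+P(x)\cdot U(y)|\le s^{-d-3}\|U\cdot P\|_{L^1(B_s)}+s^N.$$

*Proof.* Take $M=2N+5$. Let $\mathcal K$ be the space of symmetric polynomials $K(x,y)$ in $\mathcal H\otimes\mathcal H$. Let $\mathcal K_0$ consist of those that vanish on the diagonal. We identify symmetric bilinear forms on $\mathcal H$ with elements of $\mathcal K^*$.

*Expansion.* Use Section 2.2 with the Dirichlet Green operator of $-\Delta-V$ on $B_{\sqrt s}$. After the dilation $x=s\xi$, it becomes $s^2g_s$, where $g_s$ has norm $O(|\log s|)$ on $L^\infty(B_1)$. For $e=a(\cdot/s)$, put
$$\Psi_s(a)[H,H']=s^{-d}T_e[f_H,f_{H'}].$$
The Neumann series gives
$$\Psi_s=L_s+s^2Q_s+O(s^4\log^2s)$$
in $C^1$ on bounded sets, with $L_s$ linear and $Q_s$ quadratic. By Lemma 4.3,
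$$L_s(a)[K]\to L(a)[K]:=\int a(x)K(x,x)\,dx.$$
The range of $L$ is the annihilator of $\mathcal K_0$.

Let $\mathcal A=\Delta^{M+1}C_c^\infty(B_1)$. The operator $\Delta^{M+1}$ annihilates the product of any harmonic function with any $H\in\mathcal H$. For $a\in\mathcal A$, it follows that $\psi=G_0*(aH)$ lies in $C_c^\infty(B_1)$. Thus $g_s(aH)=\psi+s^2g_s(V(s\,\cdot)\psi)$, and
$$Q_s(a)[K]\to Q(a)[K]:=\iint a(x)a(y)G_0(x-y)K(x,y)\,dx\,dy\qquad(a\in\mathcal A).$$

*Infinite negative index.* Let $0\ne K\in\mathcal K_0$, and use the variables $\bar x=(x+y)/2$ and $z=x-y$. The lowest homogeneous part of $K$ in $z$ has even degree $j\ge2$. It is harmonic in $z$ because $(\frac12\Delta_{\bar x}+2\Delta_z)K=0$. Freeze $\bar x\in B_1$ so that this part, $H(z)$, is nonzero.

Concentrate $a$ at $\bar x$ by dilation. After a positive normalization, $Q(a)[K]$ tends to
$$\iint a(x)a(y)(G_0H)(x-y)\,dx\,dy=c_j\int|\hat a(\xi)|^2\frac{H(\xi)}{|\xi|^{2j+2}}\,d\xi,\qquad c_j\ne0.$$
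For $d=2$, the logarithm of the dilation factor drops out because $a$ is orthogonal to harmonic functions. The equality follows from Hobson's formula
$$H(\partial)|\xi|^{-2}=(-2)^jj!\,H(\xi)|\xi|^{-2j-2}.$$
The origin contributes nothing, since $|\hat a|^2$ vanishes there to order $4M+4>j+2$.

As $H$ has mean zero on the sphere, $c_jH(\theta)<0$ for some unit vector $\theta$. Let $\psi$ range over any finite-dimensional space of test functions. For large $\lambda$, the functions $a=\Delta^{M+1}(\psi\cos(\lambda\theta\cdot x))$ form a negative subspace for the limiting form. Hence $Q(\cdot)[K]$ has infinite negative index on $\mathcal A$.

By compactness of the unit sphere of $\mathcal K_0$, there is a finite-dimensional $\mathcal A_0\subset\mathcal A$ on which all these indices are at least $2\dim\mathcal K$. Choose also a finite-dimensional $\mathcal A_1\subset C_c^\infty(B_1)$ on which $L$ attains its whole range.

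*A regular zero.* Take any sequence $s\to0$, with arbitrary admissible potentials. Choose subspaces of $\mathcal A_0\cap\ker L_s$ of codimension $\dim\mathcal K$ in $\mathcal A_0$. Along a subsequence, they converge to a subspace $\mathcal A_\infty$. There are then linear maps $\pi_s:\mathcal A_\infty\to\mathcal A_0\cap\ker L_s$ that tend to the inclusion. On bounded subsets of $\mathcal A_\infty\times\mathcal A_1$,
$$s^{-2}\Psi_s(\pi_sa_0+s^2a_1)\to Q(a_0)+L(a_1)\quad\text{in }C^1. \tag{4.8}$$

The quoted result gives a regular zero of $Q:\mathcal A_\infty\to\mathcal K_0^*$, which we scale to have supremum norm at most $\kappa\delta/4$. With a suitable $a_1$, it is a regular zero of the right side of (4.8). The left side therefore has a nearby zero with uniformly surjective derivative.

Let $a=\pi_sa_0+s^2a_1$ correspond to that zero. Let $K^e$ be obtained from $K$ by replacing each $H$ with $f_H^e(s\,\cdot)$. By (2.3), the derivative of $\Psi_s(a)[K]$ in the direction $a'$ is $\int a'(x)K^e(x,x)\,dx$. Therefore
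$$\Psi_s(a)=0,\qquad\int_{B_1}|K^e(x,x)|\,dx\ge cs^2|K|\quad(K\in\mathcal K). \tag{4.9}$$
Every sequence has such a subsequence. By contradiction, (4.9) can thus be achieved for all small $s$, uniformly in $V$.

*Conclusion.* Every $(V+e)$-solution bounded by one is $f^e$ for a $V$-solution $f$ bounded by two. On $B_s$, replace each such $f$, and the function $p$ in claim 1, by its approximation from Lemma 4.3. The errors are $O(s^{N+3})$. The two claims now follow from the two parts of (4.9). □

### 4.5 Approximation Result for All Incident Waves

**Theorem 4.5.** *Let Assumption 2.1 hold, and let $\delta>0$ and $N\in\mathbb N$. There are $C_N,h_0>0$ with the following property. For every $w\in\mathfrak D$ with margin $\delta$ on $D_c$ and every $h\le h_0$, there is $b\in\mathfrak D_h$ such that*
$$\|S(b)-S(w)\|_{L^2(D\setminus O)}\le C_Nh^N\|u_0\|_{L^2(D)}$$
*for all incident waves $u_0$.*

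*Proof.* Put $s=\sigma^{1/(d+4)}$, and fix $M$ with $s^{(M+1)/2}\le h^N$. Choose a maximal $6s$-separated set in $D_c^{[3s]}$, and assign each pixel to a point of this set nearest to its center. This partitions $D_c$ into cells $X$ with $B(y,2s)\subset X\subset B(y,Cs)$. We round the cells one at a time.

Let $v$ be the current design and $X$ the next cell. Use $v$ as the reference design in Section 4.3, with $\rho=s$ and $\omega=0$. Let $U$ consist of the functions $f_H$ from Lemma 4.3, centered at $y$, for a basis of $\mathcal H$. Put
$$\mathcal P=\{\Sigma U:\Sigma=\Sigma^T\}.$$
Then $\|\Sigma U\|$ is comparable to $|\Sigma|$.

Take $e$ from Proposition 4.4 with exponent $N'=M+3(d+4)+1$, and put $w_1=v+e/\kappa$. On $B(y,\sqrt s)$, we have $U^{w_1}=U+o(1)$ and $|U|\le Cs^{-M/2}$. For $P=\Sigma U$, the proposition gives
$$|T_{w_1}[U,P]|\le Cs^{N'-M}|\Sigma|,\qquad c|\Sigma|\le s^{-d-3}\|\varphi_P\|_{L^1(B(y,s))}+Cs^{N'-M}|\Sigma|.$$
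Thus (4.5) holds. Proposition 4.2 produces a design $v'$, rounded on $X$. Since $T_{v'}$ is symmetric,
$$|T_{v'}[f_H,f_{H'}]|\le Ce^{-1/\sigma}|H||H'|.$$

Let $f$ be a $V_{v'}$-solution and $p$ a $V_v$-solution, both bounded by one in $O$. Then $f=\tilde f^{v'}$ for the bounded $V_v$-solution $\tilde f=f-G_v(\kappa(v'-v)f)$. Expanding $\tilde f$ and $p$ by Lemma 4.3 gives
$$\Big|\kappa\int(v'-v)fp\Big|=|T_{v'}[\tilde f,p]|\le C|X|s^{(M+1)/2}+Ce^{-1/\sigma}.$$
Apply this to the real and imaginary parts of $u_{v'}$ and $\mathcal G_v\phi$, where $\phi\in L^2(D\setminus O)$. By (2.2) and duality,
$$\|S(v')-S(v)\|_{L^2(D\setminus O)}\le C|X|h^N\|u_0\|_{L^2(D)}.$$
Summing over the cells proves the theorem. □

### 4.6 Approximation Result for Finitely Many Incident Waves

Fix an enclosing domain $\Omega$, a ball $B_*$ with closure in $\Omega$, and finitely many incident waves. Consider the real span of the real and imaginary parts of their total fields $u_w$. Let $U=(U_1,\dots,U_m)$ be a basis of this span that is orthonormal in $L^2(B_*)$; such a basis exists by unique continuation. Let $\Lambda\ge\sup_O|U|$.

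**Theorem 4.6.** *Let Assumption 2.1 hold, and let $w\in\mathfrak D$ have margin $\delta>0$ on the enclosing domain $\Omega$. There are $\gamma,h_0>0$ such that for every $h\le h_0$, some $b\in\mathfrak D_h$ satisfies*
$$\|S(b)-S(w)\|_{L^2(D\setminus O)}\le\exp(-h^{-\gamma})\|u_0\|_{L^2(D)}$$
*for each of the given incident waves. The exponent $\gamma$ depends only on the geometry and on $k,q,m,\Lambda$. The threshold $h_0$ depends also on $\delta$. For one plane wave and the Sommerfeld condition, both can be chosen independently of $w$.*

*Proof.* For a constant $C_1\ge1$ chosen below, put
$$s=\sigma^{1/C_1},\qquad\rho=s^{1/5},\qquad\nu=(r_0/\rho)^{1/\beta},$$
where $\beta\ge1$ comes from Lemma 2.4 for $\Omega$. Thus $\nu\le1/\sigma$, and $\nu$ is a constant times a negative power of $h$.

We apply Proposition 4.2 with $X=D_c$. Let $\mathcal P$ consist of the bounded $\mathbb R^m$-valued $V_w$-solutions in $O$ for which $\int_{B_*}PU^T$ is symmetric. Put $\omega(P)=C_2e^{-\nu}\sup_O|P|$, with $C_2$ large.

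*Step 1: The inclusions.* Let $\mathcal Y=\rho^2\mathbb Z^d\cap\Omega^{[c'\rho]}$, where $c'$ is small. At each $y\in\mathcal Y$, add to $V_w$ an inclusion from Proposition 4.4 with $N\ge3C_1+2d$. This defines $w_1$ and $\Omega_1=\bigcup_yB(y,s)$. The balls $B(y,\sqrt s)$ are disjoint, and $|\Omega_1|\le C\rho^{3d}$. Adding one inclusion at a time and using (2.3), we obtain
$$|T_{w_1}[U,P]|\le C\rho^{-2d}s^N\|P\|\le\sigma^3\|P\|.$$

*Step 2: The second inequality in (4.5).* It suffices to derive a contradiction from
$$P\in\mathcal P,\qquad\|P\|=1,\qquad\|\varphi_P\|_{L^1(\Omega_1)}\le\sigma,\qquad\omega(P)\le1 .$$

Take $\chi\in C_c^\infty(D_c)$ equal to one near $D_c\setminus\Omega$. The identity $\chi P=G_w(-\Delta-V_w)(\chi P)$ shows that $\sup_{D_c}|P|\le C\sup_\Omega|P|$. For large $C_2$, Lemma 2.4 then gives a point $x_*\in\Omega^{[c\rho]}$ with $|P(x_*)|\ge c$.

Write $\hat U=U^{w_1}$ and $\hat P=P^{w_1}$. They differ from $U$ and $P$ by $o(1)$ on $O$. A chain of three-ball inequalities starting in $B_*$, followed by (2.4), gives
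$$\sup_{B(y,r)}|\xi\cdot\hat U|\ge r^{C_0}\qquad(|\xi|=1,\ y\in\Omega,\ r\text{ small}). \tag{4.10}$$
Here $C_0$ does not depend on $C_1$ or $N$. Neither do the exponents denoted by $C$ in the rest of this step.

Fix $y\in\mathcal Y$ and put $K(x,x')=\hat U(x)\cdot\hat P(x')+\hat P(x)\cdot\hat U(x')$. Proposition 4.4 gives $K=O(s^{C_1-d-3})$ on $B(y,s)\times B(y,s)$. By (4.10) and interior estimates, the mean of $\hat U\hat U^T$ over $B(y,s)$ is at least $s^C$ times the identity.

Average $K(x,x')\hat U(x')$ over $x'$ and invert this matrix. We obtain $\hat P=A\hat U+O(s^{C_1-C})$ on $B(y,s)$, with a constant matrix $A$. Substituting into $K$ and averaging against $\hat U(x)\hat U(x')^T$ gives $A+A^T=O(s^{C_1-C})$. Hence there is an antisymmetric matrix $A_y$ with
$$|\hat P-A_y\hat U|\le s^{C_1-C}\quad\text{on }B(y,s).$$

Set $p=4C_0+2d+2$ and choose $C_1>C+p'$, with $p'$ from (2.4). The function $\hat P-A_y\hat U$ is a solution in $B(y,\rho)$ bounded by $C(1+|A_y|)$. The contrapositive of (2.4), with the radii $s$, $10\rho^2$, and $\rho$, gives
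$$|\hat P-A_y\hat U|\le C\rho^p(1+|A_y|)\quad\text{on }B(y,10\rho^2).$$
By (4.10), this implies first that $|A_y|\le C\rho^{-2C_0}$, and then that
$$|A_y-A_{y'}|\le C\rho^{2d+2}\qquad\text{if }|y-y'|\le5\rho^2 .$$

Since $\Omega$ is connected and Lipschitz, $x_*$ can be joined to every point of $B_*$ within $\Omega^{[2c'\rho]}$ if $c'$ is small. Follow these paths by chains of distinct points of $\mathcal Y$; such a chain has at most $C\rho^{-2d}$ members. We obtain one antisymmetric matrix $A_*$ with
$$\hat P=A_*\hat U+o(1)\quad\text{on }B_*\cup\{x_*\}.$$
Thus the symmetric matrix $\int_{B_*}PU^T$ equals $A_*+o(1+|A_*|)$. This forces $A_*=o(1)$ and hence $P(x_*)=o(1)$, a contradiction.

*Step 3: The physical fields.* Proposition 4.2 now supplies $b\in\mathfrak D_h$. Every bounded vector solution $P$ in $O$ differs from an element of $\mathcal P$ by $AU$, where $A$ is antisymmetric and $|A|\le C\sup_O|P|$. Since $T_b$ is symmetric, $T_b[U,AU]=0$. Consequently,
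$$|T_b[U,P]|\le Ce^{-\nu}\sup_O|P|$$
for all such $P$.

Normalize one of the incident waves in $L^2(D)$, and put $j=\kappa(b-w)(u_w)^b$. Then $|\int jp|\le Ce^{-\nu}\sup_O|p|$ for every scalar $V_w$-solution $p$ in $O$. Take $p=\mathcal G_w\phi$ with $\phi\in L^2(D\setminus O)$, and $p=G_w'\phi$ with $\phi\in L^2(D)$. By duality,
$$\|\mathcal G_wj\|_{L^2(D\setminus O)}+\|G'_wj\|_{L^2(D)}\le Ce^{-\nu}.$$
Since $(u_w)^b=u_w+\mathcal G_wj-iG'_wj$, equations (2.1) and (2.2) give
$$S(b)-S(w)=\mathcal G_wj+i\,\mathcal G_b\big(\kappa(b-w)G_w'j\big).$$
This proves the estimate for any $\gamma<\gamma_0/(5\beta C_1)$.

Finally, consider one plane wave with the Sommerfeld condition. The functions $\operatorname{Re}u_w$ and $\operatorname{Im}u_w$ are linearly independent because $S(w)$ decays at infinity. By unique continuation, their Gram matrix on $B_*$ is invertible. Proposition 2.2 and weak\* compactness make its inverse, and hence $\Lambda$, uniformly bounded on $\mathfrak D$. □

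### 4.7 Consequences for the Integer Problem

**Corollary 4.7.** *Under the hypotheses of Theorem 4.6, an exterior field error of at most $\varepsilon$ is attained, for small $\varepsilon$, by a binary design with*

* *pixel size $(\log(1/\varepsilon))^{-1/\gamma}$,*
* *$O((\log(1/\varepsilon))^{d/\gamma})$ binary variables, and*
* *perimeter $O((\log(1/\varepsilon))^{1/\gamma})$.*

*Here the incident waves are normalized in $L^2(D)$. Moreover, for every $\delta\in(0,1/2)$ there is $\gamma>0$ such that, for small $h$,*
$$\min(\mathrm P_h)\le\min(\mathrm R_\delta)+C\exp(-h^{-\gamma}).$$

*Proof.* Every design in $\mathfrak D_h$ has $O(h^{-d})$ pixels and perimeter $O(1/h)$. For the last claim, apply Theorem 4.6 to a minimizer of $(\mathrm R_\delta)$, with $\Omega=D_c$. □

## 5 Limits of the Approximation

The field must be observed outside the fractional region, and the stretched-exponential form of the rate cannot be improved in general.

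**Proposition 5.1.** *Let $w\in\mathfrak D$ have margin $\delta>0$ on a nonempty open set $\Omega\subset D_c$, and let $u_0\ne0$.*

1. *For small $h$, every $b\in\mathfrak D_h$ satisfies $\|S(b)-S(w)\|_{L^2(\Omega)}\ge ch^2$.*
2. *There is $\psi\in C_c^\infty(\Omega)$ such that, for almost every small $\lambda$,*
$$\min_{b\in\mathfrak D_h}\|S(b)-S(w+\lambda\psi)\|_{L^2(D\setminus O)}\ge4^{-|D_c|h^{-d}}$$
*for all sufficiently small $h$ with $1/h\in\mathbb N$.*

*Proof.* For claim 1, choose a ball in $\Omega$ and a phase $\alpha$ with $\operatorname{Re}(e^{i\alpha}u_w)\ge c$ on that ball. The difference $z=S(b)-S(w)$ solves
$$-\Delta z-V_bz=\kappa(b-w)u_w.$$
On each pixel $Q$ in the ball, $b-w$ has one sign and modulus at least $\delta$. Testing with a nonnegative bump on $Q$ gives $ch^d\le Ch^{-2}\int_Q|z|$. Summing over these pixels proves the claim.

For claim 2, take a closed ball $B'\subset D\setminus\overline O$, and put $\phi=\overline{u_w}\chi_{B'}$ and $p=\mathcal G_w\phi$. If $p$ vanished on $\Omega$, it would vanish outside $B'$ by unique continuation. Green's identity would then give $\int_{B'}|u_w|^2=0$, which is impossible.

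We can therefore choose $\psi$ with $\int\psi u_wp\ne0$. By (2.2), the map $\lambda\mapsto\int\phi\,S(w+\lambda\psi)$ has nonzero derivative at zero, so it is bi-Lipschitz nearby. There are at most $2^{|D_c|h^{-d}}$ binary designs. The set of $\lambda$ violating the bound thus has measure at most $C2^{-|D_c|h^{-d}}$. The Borel–Cantelli lemma finishes the proof. □

**Remark 5.2.** Theorem 4.5 is false for $\delta=0$. Take $d=3$, the Sommerfeld condition, a plane wave, and small $k$. The Lippmann–Schwinger equation shows that $\operatorname{Re}S(v)$ is comparable to $\int v$ on $D\setminus O$, uniformly in $v\in\mathfrak D$. A binary design has integral either zero or at least $h^3$. For a small constant $c$, the design $w=ch^3\chi_{D_c}$ therefore has rounding error at least $c'h^3$.

## 6 Conclusion

At a fixed wave number and for relaxed designs with a margin, the algebraic error of SUR outside the design region is not forced by integrality. Binary designs on the same grid achieve every algebraic order for all incident waves, and a stretched-exponential rate for finitely many. In the latter case, the interface area needs to grow only polylogarithmically in $1/\varepsilon$.

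These results are asymptotic. Our exponent $\gamma$ is very small, and the patterns in Step 1 of Proposition 4.1 are found by counting. Minimizers of the relaxation with bounds $[0,1]$ need not have a margin, which is why Corollary 4.7 refers to $(\mathrm R_\delta)$. We leave open the optimal exponent, an efficient construction of switches, and a stretched-exponential rate for all incident waves at once.
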